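# Risk-Averse No-Regret Learning in Online Convex Games without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online convex games in which each agent minimizes the Conditional Value at Risk (CVaR) of a random cost and observes only samples of that cost. Wang, Shen and Zavlanos proposed a one-point zeroth-order algorithm that draws $\mathcal O(T^a)$ samples in each of $T$ episodes. Their main theorem bounds its regret by $\tilde{\mathcal O}(T^{1-a/4})$ with high probability. We give a short elementary proof of this theorem, for the same algorithm, assumptions and parameters. The proof uses the convexity of the expected empirical CVaR, and it analyzes the one-point estimator by reflecting the perturbation and comparing two slopes. It needs no smoothed function, no gradient identity and no tail bound on the CVaR estimates. It also removes the logarithmic factor in $T$, and shows that a different choice of parameters gives regret $\mathcal O(T^{3/4}+T^{1-a/2})$.

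## 1. Introduction

In an online convex game, several agents repeatedly choose actions, and the cost of each agent depends on the choices of all. An agent's performance is measured by its regret, the excess of its accumulated cost over that of the best fixed action in hindsight. When costs are random and rare large losses matter, it is natural to evaluate them by their CVaR [2] in place of their mean. Learning from bandit feedback then becomes harder, because the empirical CVaR of a finite sample is biased.

Wang, Shen and Zavlanos [1] addressed this problem by using empirical CVaR values in the one-point gradient method of Flaxman, Kalai and McMahan [3]. Their analysis smooths the CVaR function over the actions of all agents and invokes a gradient identity from [4], which rests on Stokes' theorem. It treats the sampling error as a bias in the gradient, and bounds this bias in every episode by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and a union bound. Later work covers momentum [5], delayed feedback [6], varying risk levels [7] and distributed optimization [8], in each case through a smoothed CVaR function. For a single agent, Cardoso and Xu [9] had earlier analyzed a different algorithm that learns a quantile variable along with the action.

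In this paper, we prove the main theorem of [1] more directly. The observed CVaR estimate is an unbiased evaluation of its own mean, and this mean is a convex function close to the true CVaR. Hence there is no gradient bias to control, and the variance of a binomial random variable replaces the DKW inequality and the union bound. The one-point estimator is handled by applying convexity to three collinear points, which replaces the smoothed function and Stokes' theorem. Apart from elementary convexity and probability, the only result we quote is the scalar Azuma–Hoeffding inequality, which is used once.

This use of concentration also supplies a step that is missing from [1, Appendix A.4]. There, expectations are taken as if the best action in hindsight were fixed, although it depends on the whole trajectory, and the resulting bound is applied to the realized regret. Our bound holds for all comparison actions on a single event.

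Several ingredients come from earlier work. The expected empirical CVaR was used as a convex surrogate by Levy et al. [10] for first-order methods. Closest to our use of it is [8, proof of Theorem 2], where the one-point estimator is shown to be unbiased for the gradient of a smoothed version of this surrogate. That paper uses the observation to prove last-iterate convergence, and its error bounds still divide the sampling error by the perturbation radius. We compare CVaR values through the $L^1$ distance between distribution functions, as in [11]. We also use the projected gradient inequality of Zinkevich [12], the auxiliary sequence of Nemirovski et al. [13], and the shrinking of the comparison action from [3]. He and Zhang [14] recently gave a high-probability analysis of the risk-neutral one-point method without a Lipschitz assumption, using the divergence theorem and a volume argument. We are not aware of an earlier use of the reflection argument given here, although the inequality it proves is a known consequence of [3].

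Section 2 states the problem. Section 3 recalls the algorithm and proves the main theorem, Section 4 improves the rate, and Section 5 concludes. Appendix A contains complete proofs of the lemmas.

## 2. Problem Definition

There are $N$ agents. Agent $i$ chooses $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ of diameter at most $D_x$. At the joint action $x=(x_i,x_{-i})$ it incurs the random cost $J_i(x,\xi_i)$. The assumptions are those of [1].

**Assumption 1.** For every $i$ and $\xi_i$, the cost $J_i(x,\xi_i)$ is convex in $x_i$ and satisfies $|J_i(x,\xi_i)|\le U$.

**Assumption 2.** For every $i$ and $\xi_i$, the map $x\mapsto J_i(x,\xi_i)$ is $L_0$-Lipschitz.

For a bounded random variable $Z$ with distribution function $F$ and a risk level $\alpha\in(0,1]$, let

$$
\mathrm{CVaR}_\alpha[Z]=\mathrm{CVaR}_\alpha[F]=\min_{\nu\in\mathbb R}\Big\{\nu+\frac1\alpha\,\mathbb E(Z-\nu)_+\Big\}. \tag{1}
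$$

This is the mean of the worst $\alpha$-fraction of outcomes, also when $F$ has atoms [2], and it is the formula used in [1, Appendix A.2].

Agent $i$ has risk level $\alpha_i$ and objective $C_i(x)=\mathrm{CVaR}_{\alpha_i}[J_i(x,\xi_i)]$. If $\hat x_1,\dots,\hat x_T$ are the joint actions played, its regret is

$$
\mathrm R_{C_i}(T)=\sum_{t=1}^T C_i(\hat x_t)-\min_{z\in\mathcal X_i}\sum_{t=1}^T C_i(z,\hat x_{-i,t}).
$$

## 3. A Direct Analysis of the Risk-Averse Learning Algorithm

We first recall the algorithm of [1]. Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d_i}$, and let $\mathcal P$ be the Euclidean projection onto the closed convex set

$$
\mathcal X_i^\delta=\{z\in\mathcal X_i:\operatorname{dist}(z,\partial\mathcal X_i)\ge\delta\}=\{z:z+\delta\mathbb B\subset\mathcal X_i\}.
$$

Let $r_i$ be the radius of a largest ball in $\mathcal X_i$. The algorithm is defined only if $\mathcal X_i^\delta$ is nonempty, so $0<\delta\le r_i\le D_x/2$ throughout.

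> **Algorithm 1** (Risk-averse learning [1]). Fix $a,b\in(0,1)$, a step size $\eta>0$, a radius $\delta$, and initial points $x_{i,1}\in\mathcal X_i^\delta$. In episode $t=1,\dots,T$, each agent $i$ does the following.
>
> 1. Draw $u_{i,t}$ uniformly from the unit sphere and set $\hat x_{i,t}=x_{i,t}+\delta u_{i,t}$.
> 2. Play $\hat x_{i,t}$ a total of $n_t=\lceil bU^2(T-t+1)^a\rceil$ times, and form the empirical distribution function (EDF) $\hat F_{i,t}$ of the observed costs.
> 3. Set $\hat g_{i,t}=\frac{d_i}{\delta}\,\mathrm{CVaR}_{\alpha_i}[\hat F_{i,t}]\,u_{i,t}$ and $x_{i,t+1}=\mathcal P(x_{i,t}-\eta\hat g_{i,t})$.

From now on, fix an agent $i$ and a failure probability $\gamma\in(0,1)$, and write

$$
G=\frac{d_iU}{\delta},\qquad \Omega=\frac{D_x}{r_i}.
$$

The CVaR of a distribution on $[-U,U]$ lies in $[-U,U]$, so $\|\hat g_{i,t}\|\le G$. Let $\mathcal F_t$ be generated by the episodes before $t$ *together with the other agents' current actions* $\hat x_{-i,t}$. Agent $i$'s direction and samples are fresh draws: given $\mathcal F_t$, the direction $u_{i,t}$ is uniform, and the $n_t$ noise samples are i.i.d. copies of $\xi_i$, independent of $u_{i,t}$.

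Let $\hat F_{x,n}$ be the EDF of $n$ independent samples of $J_i(x,\xi_i)$. The function that the agent evaluates without bias is

$$
\bar C_n(x)=\mathbb E\,\mathrm{CVaR}_{\alpha_i}[\hat F_{x,n}].
$$

The first lemma, proved in Appendix A.1, shows that it can stand in for $C_i$.

**Lemma 1.** *Under Assumptions 1 and 2, the function $\bar C_n$ is convex in $x_i$ and $L_0$-Lipschitz, and $|\bar C_n(x)-C_i(x)|\le U/(\alpha_i\sqrt n)$ for all $x$.*

The second lemma says that the mean of the one-point estimator is an approximate subgradient. Appendix A.2 proves it by reflection.

**Lemma 2.** *Let $f:\mathcal X_i\to\mathbb R$ be convex and $L_0$-Lipschitz, and let $p\in\mathcal X_i^\delta$. Put $h=\frac{d_i}{\delta}\mathbb E[f(p+\delta u)u]$, where $u$ is uniform on the unit sphere. Then*

$$
f(p)-f(y)\le\langle h,p-y\rangle+2L_0\delta\qquad\text{for all }y\in\mathcal X_i^\delta.
$$

The third lemma bounds the sum of these inner products. Its proof is in Appendix A.3.

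**Lemma 3.** *Let $h_t=\mathbb E[\hat g_{i,t}\mid\mathcal F_t]$. With probability at least $1-\gamma$, simultaneously for all $y\in\mathcal X_i^\delta$,*

$$
\sum_{t=1}^T\langle h_t,x_{i,t}-y\rangle\le\frac{D_x^2}{\eta}+\frac52\eta G^2T+D_xG\sqrt{8T\ln(1/\gamma)}.
$$

Adding the three estimates, as done in Appendix A.4, gives a bound for every choice of $\eta$ and $\delta$.

**Lemma 4.** *Under Assumptions 1 and 2, with probability at least $1-\gamma$,*

$$
\mathrm R_{C_i}(T)\le\frac{D_x^2}{\eta}+\frac52\eta G^2T+D_xG\sqrt{8T\ln(1/\gamma)}+(3+\Omega)L_0\delta T+\frac{4\,T^{1-a/2}}{\alpha_i\sqrt b}. \tag{2}
$$

The main theorem, Theorem 1 of [1], now follows by substitution.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and run Algorithm 1 with*

$$
\delta=\frac{\sqrt{D_xUd_i}}{N^{1/4}\sqrt{\alpha_iL_0}}\,T^{-a/4},\qquad
\eta=\frac{\sqrt{\alpha_i}\,D_x^{3/2}}{N^{1/4}\sqrt{L_0Ud_i}}\,T^{-3a/4}.
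$$

*Let $A=N^{1/4}\sqrt{D_xUd_iL_0/\alpha_i}$. Then, with probability at least $1-\gamma$,*

$$
\mathrm R_{C_i}(T)\le\Big(7+\Omega+\frac{2}{U\sqrt b}+\sqrt{8\ln(1/\gamma)}\Big)A\,T^{1-a/4}.
$$

*Proof.* The parameters satisfy

$$
D_x^2/\eta=AT^{3a/4},\qquad D_xG=\alpha_iAT^{a/4},\qquad L_0\delta=AN^{-1/2}T^{-a/4}.
$$

Hence the first four terms of (2) add up to

$$
A\Big(T^{3a/4}+\frac52\alpha_i^2T^{1-a/4}+\alpha_i\sqrt{8\ln(1/\gamma)}\,T^{1/2+a/4}+\frac{3+\Omega}{\sqrt N}T^{1-a/4}\Big).
$$

Here $\alpha_i\le1\le N$, and every exponent of $T$ is at most $1-a/4$ because $a<1$. For the last term of (2), note that $\delta\le D_x/2$ gives $2U\le D_xG=\alpha_iAT^{a/4}$. That term is therefore at most $\frac{2}{U\sqrt b}AT^{1-a/4}$. ∎

The detailed bound in [1] is $\mathcal O(A\sqrt{\ln(T/\gamma)}\,T^{1-a/4})$, where the notation hides $1/(U\sqrt b)$ and an unspecified projection constant $\Omega$. Theorem 1 thus recovers the dependence on all the problem parameters, makes $\Omega$ explicit, and replaces $\ln(T/\gamma)$ by $\ln(1/\gamma)$. The proof does not use the update rules of the other agents, so each agent may have its own $\delta$ and $\eta$. Replacing $\gamma$ by $\gamma/N$ then gives the bound for all agents at once.

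## 4. Improving the Regret Bound

In the regret decomposition of [1, Lemma 5], the sampling error is multiplied by $d_iD_x/\delta$. Balancing this product against $L_0\delta T$ is what produces the exponent $1-a/4$. The last term of (2) does not involve $\delta$, so the radius can be chosen independently of the number of samples.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and run Algorithm 1 with $\delta=r_iT^{-1/4}$ and $\eta=\frac{D_xr_i}{d_iU}T^{-3/4}$. Then, with probability at least $1-\gamma$,*

$$
\mathrm R_{C_i}(T)\le\Big[\Big(\frac72+\sqrt{8\ln(1/\gamma)}\Big)\Omega d_iU+\frac52L_0D_x\Big]T^{3/4}+\frac{4\,T^{1-a/2}}{\alpha_i\sqrt b}.
$$

*Proof.* Each of $D_x^2/\eta$, $\eta G^2T$ and $D_xG\sqrt T$ equals $\Omega d_iUT^{3/4}$. Moreover, $(3+\Omega)r_i=3r_i+D_x\le\frac52D_x$. Substitute these into (2). ∎

The exponent $\max\{3/4,\,1-a/2\}$ is smaller than $1-a/4$ for every $a\in(0,1)$. In particular, $a=1/2$ gives regret $\mathcal O(T^{3/4})$ from $\mathcal O(T^{3/2})$ samples in total. The exponent in Theorem 1 approaches $3/4$ only as $a\to1$, which takes nearly $T^2$ samples.

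## 5. Conclusion

We gave an elementary proof of the high-probability regret bound of Wang, Shen and Zavlanos for risk-averse online convex games. Working with the expected empirical CVaR removed the gradient bias, and a reflection of the perturbation removed the smoothing. Because the sampling error then enters the regret additively, the same argument also gave a better rate for the same algorithm.

## A. Proofs of the Lemmas Supporting Theorem 1

### A.1 Proof of Lemma 1

Fix the samples $\xi_i^1,\dots,\xi_i^n$. The function

$$
\nu+\frac1{\alpha_in}\sum_{j=1}^n\big(J_i(x,\xi_i^j)-\nu\big)_+
$$

is jointly convex in $(x_i,\nu)$, so its minimum over $\nu$, which is $\mathrm{CVaR}_{\alpha_i}[\hat F_{x,n}]$, is convex in $x_i$. Shifting $\nu$ in (1) by a constant $c$ shows that $Z\le Z'+c$ implies $\mathrm{CVaR}_{\alpha_i}[Z]\le\mathrm{CVaR}_{\alpha_i}[Z']+c$. By Assumption 2, the minimum is therefore also $L_0$-Lipschitz in $x$. Averaging over the samples preserves both properties.

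Let $F$ be the distribution function of $J_i(x,\xi_i)$. For a distribution on $[-U,U]$, the objective in (1) is nonincreasing for $\nu\le-U$ and increasing for $\nu\ge U$. We may thus restrict to $|\nu|\le U$, where it equals $\nu+\frac1{\alpha_i}\int_\nu^U(1-F(s))\,ds$. The same holds for $\hat F_{x,n}$, and so

$$
\big|\mathrm{CVaR}_{\alpha_i}[\hat F_{x,n}]-C_i(x)\big|\le\frac1{\alpha_i}\int_{-U}^U|\hat F_{x,n}(s)-F(s)|\,ds.
$$

Since $\hat F_{x,n}(s)$ has mean $F(s)$ and variance at most $1/(4n)$, the integrand has expectation at most $1/(2\sqrt n)$. Taking expectations gives the claim. ∎

### A.2 Proof of Lemma 2

We may assume $y\ne p$. Write $p-y=\ell e$ with $\ell>0$ and $\|e\|=1$, and put

$$
\Delta=f(p)-f(y)-2L_0\delta,\qquad s=\langle u,e\rangle,\qquad u'=u-2se.
$$

The reflected direction $u'$ is also uniform on the sphere, and $\langle u',e\rangle=-s$.

Suppose that $s>0$. The points $y+\delta u'$, $p+\delta u'$ and $p+\delta u$ belong to $\mathcal X_i$. They lie on a line in this order, with consecutive distances $\ell$ and $2\delta s$. By convexity and then by the Lipschitz property,

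$$
\frac{f(p+\delta u)-f(p+\delta u')}{2\delta s}\ \ge\ \frac{f(p+\delta u')-f(y+\delta u')}{\ell}\ \ge\ \frac\Delta\ell.
$$

Multiply by $2\delta s^2\ell$ and use $\ell s=\langle u,p-y\rangle=-\langle u',p-y\rangle$ to get

$$
f(p+\delta u)\langle u,p-y\rangle+f(p+\delta u')\langle u',p-y\rangle\ \ge\ 2\delta s^2\Delta. \tag{3}
$$

Inequality (3) is symmetric in $u$ and $u'$, so it also holds for $s<0$. For $s=0$ both sides vanish.

Now take expectations. The left side becomes $\frac{2\delta}{d_i}\langle h,p-y\rangle$. The right side becomes $\frac{2\delta}{d_i}\Delta$, since $\mathbb E s^2=1/d_i$ by symmetry. Hence $\Delta\le\langle h,p-y\rangle$. ∎

### A.3 Proof of Lemma 3

We use the Azuma–Hoeffding inequality [15]: if $M_1,\dots,M_T$ are martingale differences with $|M_t|\le c$, then $\sum_tM_t\le c\sqrt{2T\ln(1/\gamma)}$ with probability at least $1-\gamma$.

Consider any sequence $w_{t+1}=\mathcal P(w_t-\eta q_t)$ in $\mathcal X_i^\delta$ with $\|q_t\|\le Q$. For $y\in\mathcal X_i^\delta$, projection does not increase the distance to $y$, so

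$$
\|w_{t+1}-y\|^2\le\|w_t-y\|^2-2\eta\langle q_t,w_t-y\rangle+\eta^2Q^2.
$$

Summing over $t$ gives

$$
\sum_{t=1}^T\langle q_t,w_t-y\rangle\le\frac{D_x^2}{2\eta}+\frac{\eta Q^2T}{2}\qquad\text{for all }y\in\mathcal X_i^\delta. \tag{4}
$$

Let $\zeta_t=h_t-\hat g_{i,t}$, so that $\|\zeta_t\|\le2G$ and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. Following [13], define $v_1=x_{i,1}$ and $v_{t+1}=\mathcal P(v_t-\eta\zeta_t)$. Then

$$
\langle h_t,x_{i,t}-y\rangle=\langle\hat g_{i,t},x_{i,t}-y\rangle+\langle\zeta_t,v_t-y\rangle+\langle\zeta_t,x_{i,t}-v_t\rangle.
$$

By (4) with $Q=G$ and $Q=2G$, the first two terms sum over $t$ to at most $D_x^2/\eta+\frac52\eta G^2T$, for every $y$. The third term does not depend on $y$. It is a martingale difference bounded by $2GD_x$, because $x_{i,t}$ and $v_t$ are $\mathcal F_t$-measurable. Its sum is therefore at most $D_xG\sqrt{8T\ln(1/\gamma)}$ with probability at least $1-\gamma$. ∎

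### A.4 Proof of Lemma 4

Let $f_t=\bar C_{n_t}(\cdot\,,\hat x_{-i,t})$, which is convex and $L_0$-Lipschitz by Lemma 1. Averaging $\hat g_{i,t}$ first over the noise samples and then over the direction gives

$$
h_t=\frac{d_i}{\delta}\,\mathbb E_u[f_t(x_{i,t}+\delta u)u].
$$

Thus Lemma 2 applies on every trajectory, with $f=f_t$, $p=x_{i,t}$ and $h=h_t$.

Choose a ball $c+r_i\mathbb B\subset\mathcal X_i$. For any $z\in\mathcal X_i$, put $y=(1-\delta/r_i)z+(\delta/r_i)c$. Then $y+\delta\mathbb B\subset\mathcal X_i$ by convexity, so $y\in\mathcal X_i^\delta$. Also, $\|y-z\|\le\Omega\delta$. Using in turn Lemma 1, the Lipschitz property and Lemma 2, we obtain

$$
\begin{aligned}
C_i(\hat x_t)-C_i(z,\hat x_{-i,t})
&\le f_t(\hat x_{i,t})-f_t(z)+\frac{2U}{\alpha_i\sqrt{n_t}}\\
&\le f_t(x_{i,t})-f_t(y)+(1+\Omega)L_0\delta+\frac{2U}{\alpha_i\sqrt{n_t}}\\
&\le\langle h_t,x_{i,t}-y\rangle+(3+\Omega)L_0\delta+\frac{2U}{\alpha_i\sqrt{n_t}}.
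\end{aligned}
$$

Sum over $t$. The choice of $n_t$ gives

$$
\sum_{t=1}^T\frac{U}{\sqrt{n_t}}\le\frac1{\sqrt b}\sum_{k=1}^Tk^{-a/2}\le\frac1{\sqrt b}\int_0^Ts^{-a/2}\,ds\le\frac{2\,T^{1-a/2}}{\sqrt b}.
$$

On the event of Lemma 3, the bound on the sum of the inner products holds for all $y$, and hence for all $z$. Maximizing over $z\in\mathcal X_i$ proves (2). ∎
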